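\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Oh}{\hat O}
\newcommand{\rev}{^{\mathsf r}}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{The Adversary Bound is the Exact Price of a Coherent Noisy Query\\
(in Binary Search and in Every Long Computation)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine, including the leading constant, what a quantum query
algorithm pays for reading its input bits through an indirect or imperfect
unitary oracle. Two cases are of special interest:
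\begin{itemize}
\item Each bit is returned by a unitary subroutine which is correct with
probability at least $p>1/2$, and which may be controlled and inverted.
\item Each bit is the value of a Boolean function $g$ on a string which can be
queried.
\end{itemize}
\noindent For every function or relation $f$, the query complexity is
multiplied by the adversary bound of the oracle. This is $2/(2p-1)$ in the first
case and $\Adv^\pm(g)$ in the second. The upper and lower bounds match up to a
factor $1+o(1)$ as the query complexity of $f$ grows, uniformly in the oracle,
provided that the error probability may change by an arbitrarily small constant.
In this sense $Q(f\circ g)\sim Q(f)\Adv^\pm(g)$. It follows that the amortized
quantum query complexity of $g$ is exactly $\Adv^\pm(g)/2$, and that binary
search with such subroutines as comparisons takes
$(1+o(1))\frac{2\ln n}{\pi(2p-1)}$ calls when the error tends to zero slowly.
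\end{abstract}

\section{Introduction}\label{sec:intro}

Classical binary search pays an exact price for noise. Suppose that every
comparison is correct with probability $p$, and let $I(p)=1-H(p)$ be the
capacity of the binary symmetric channel. Then searching $n$ elements with
vanishing error takes about $\log_2(n)/I(p)$ comparisons \cite{BZ74,BH07}. A
noisy comparison is thus worth $I(p)$ perfect ones. This rule does not extend to
all problems: the parity of $n$ bits needs $\Theta(n\log n)$ noisy queries
\cite{FRPU94}.

Ben-Or and Hassidim \cite{BH07} also considered quantum search with noisy
comparisons. They gave a lower bound, and no matching algorithm. Their work
raises the question of which quantity replaces the channel capacity for a
quantum oracle, and for which problems it gives the exact cost.

The question arises whenever one quantum algorithm calls another. The inner
algorithm may err, may leave garbage in its workspace, or may need many queries
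of its own to produce one bit. We show that, for unitary oracles which encode a
bit, one number accounts for all of these effects. Unlike the classical
capacity, it gives the right answer for every problem of large query complexity.

\subsection{Previous Results}

The constant for noiseless quantum binary search was found only recently.
H{\o}yer, Neerbek and Shi \cite{HNS02} proved that error $\delta\le1/2$ requires
\begin{equation}\label{eq:hns}
\bigl(1-2\sqrt{\delta(1-\delta)}\bigr)(\ln n-1)/\pi
\end{equation}
queries. An algorithm with fewer than $(\log_2 n)/3$ expected queries was given
in \cite{BH07}. Carolan and Childs \cite{CC26} closed the gap with an exact
algorithm which makes $(1+o(1))\ln(n)/\pi$ queries.

Quantum algorithms with bounded error subroutines were studied in
\cite{HMW03,BNRW07,IRY05}. Subroutines with constant bias cost only a constant
factor, for every problem \cite{Bel15,BJY24}. More generally, the adversary
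bound $\Adv^\pm$ of \cite{HLS07} characterizes the quantum query complexity $Q$
up to a constant and behaves well under composition, which gives
$Q(f\circ g)=\Theta(Q(f)Q(g))$ for Boolean functions \cite{Rei11,LMRSS11}. There
are versions for efficiently verifiable outer relations \cite{BL20} and for
distributional complexity \cite{BE26}. Direct sums \cite{ACLT10} and fractional
queries \cite{CGMSY09,LMRSS11} are also understood up to constant factors.

Exact constants are known for a different cost measure. Belovs and Yolcu
\cite{BY23} proved that the adversary bound equals Las Vegas complexity, which
charges each query only the squared norm of the part of the state on which it
acts. This measure composes without loss, as do the related transducers of
\cite{BJY24}. Belovs and Jeffery \cite{BJ25} showed that in this measure exactly
$1/(2p-1)$ reflections about the output of a bounded error subroutine are needed
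to extract its answer as a phase. They left open the exact cost when the
subroutine itself is called. Converting such results into a bound on the actual
number of queries loses a factor which grows as the error decreases. This loss
cannot always be avoided. For instance, finding one marked item with small error
takes about $\pi/2$ times its Las Vegas complexity \cite{Zal99}. So the
composition of adversary bounds does not determine the leading constant of
$Q(f\circ g)$.

\subsection{Our Results}

The idea is to keep the oracle busy on nearly all of the amplitude. The
algorithm of \cite{BY23} applies the oracle to a \emph{catalyst}, an input
dependent vector which comes back unchanged. The algorithm does not really have
this vector, so the vector must be small, and most of each query is wasted. We
instead put almost the whole state into catalysts. We spread it over many
consecutive steps of the simulated computation, as a wide packet which moves at
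constant speed. The catalyst of each step is then built and dismantled slowly,
at a negligible total cost. The same method, applied to a dilation of an
adversary matrix, simulates noisy queries by perfect ones and gives the matching
lower bound.

A \emph{noisy bit} $\G$ consists of two disjoint nonempty sets $D_0,D_1$,
possibly infinite, and a unitary $O_y$ for each $y\in D=D_0\cup D_1$. These
unitaries act on a fixed finite dimensional space $\M$. The elements of $D_b$
are the possible implementations of the value $b$. The \emph{adversary bound} of
$\G$, following \cite{HLS07,Bel15}, is
\begin{equation}\label{eq:adv}
A(\G)=\sup_{B}\ \frac{2\|B\|}{\bigl\|[B_{yz}(O_y-O_z)]\bigr\|}.
\end{equation}
Here $B$ ranges over nonzero matrices with finitely many rows $y\in D_0$ and
columns $z\in D_1$, and square brackets denote a block matrix. A matrix with one
entry shows that $A(\G)\ge1$.

Let $f$ be a problem on $n$ bits: a function or a relation, possibly with a
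promise. Write $Q_\delta(f)$ for its worst case quantum query complexity with
error at most $\delta$. Write $Q^\G_\delta(f)$ for the same quantity when each
bit $x_i$ is available only through $O_{y_i}$, for an arbitrary unknown
$y_i\in D_{x_i}$. Calls may be controlled, inverted, and made in superposition
over $i$.

\begin{thm}\label{thm:main}
There is an absolute constant $c$ such that the following hold for every noisy
bit $\G$ with $A=A(\G)<\infty$, every problem $f$, every $\delta\ge0$ and every
$0<\eta\le1$.
\begin{enumerate}
\item[(a)] If $T=Q_\delta(f)\ge\eta^{-2}$, then
$Q^\G_{\delta+\eta}(f)\le AT\bigl(1+c\,(\eta^2T)^{-2/7}\bigr)$.
\item[(b)] If $T=Q_{\delta+\eta}(f)\ge1$, then
$Q^\G_{\delta}(f)\ge AT\bigl(1-9\,(\eta^2T)^{-1/2}\bigr)$.
\end{enumerate}
\end{thm}

Thus $1/A$ plays the role of a capacity. Part (a) is a coding theorem, and part
(b) comes from a simulation in the opposite direction, in the spirit of the
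reverse Shannon theorem \cite{BSST02}.

For a nonconstant, possibly partial, Boolean function $g$, take $D_b=g^{-1}(b)$
and let $O_y$ be the usual phase oracle of the string $y$. Then
$A=\Adv^\pm(g)$ and $Q^\G_\delta(f)=Q_\delta(f\circ g)$. For fixed
$0<\eta<\delta$ the theorem reads
\[
(1-o(1))\,Q_{\delta+\eta}(f)\ \le\ \frac{Q_\delta(f\circ g)}{\Adv^\pm(g)}\ \le\
(1+o(1))\,Q_{\delta-\eta}(f)
\]
as $Q_{\delta+\eta}(f)\to\infty$, uniformly in $f$ and $g$. One consequence is a
formula for the adversary bound in terms of ordinary query complexity. Let $g^n$
be the problem of evaluating $g$ on $n$ separate inputs.

\begin{thm}\label{thm:sum}
For every nonconstant partial Boolean function $g$ and every fixed
$0<\delta<1$,
\[
\lim_{n\to\infty}Q_\delta(g^n)/n=\Adv^\pm(g)/2 .
\]
For $0<\delta<1/2$ the same holds for the parity of the $n$ values.
\end{thm}

We also obtain the cost of noisy quantum search, for both ordered and unordered
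lists.

\begin{thm}\label{thm:search}
Suppose that each input bit is computed by an unknown unitary subroutine, which
may be controlled and inverted, may leave garbage, and is correct with
probability at least $p>1/2$. Then $A=2/(2p-1)$. Uniformly in $p$:
\begin{enumerate}
\item[(a)] Searching an ordered list of $n$ elements with error $\delta$, where
$\delta\to0$ and $\delta^2\ln n\to\infty$, has complexity
$(1+o(1))\,\dfrac{2\ln n}{\pi(2p-1)}$.
\item[(b)] Finding a unique marked item among $n$ with fixed error $0<\delta<1$
has complexity $(1+o(1))\,\dfrac{\arcsin\sqrt{1-\delta}}{2p-1}\sqrt n$.
\end{enumerate}
\end{thm}

Some restrictions in Theorem \ref{thm:main} are unavoidable. The problem must be
long: if $f$ is a single bit and $g$ is the parity of $m$ bits, then $A=m$, but
$\lceil m/2\rceil$ queries suffice. Some added error is needed in (a): computing
the parity of $n$ copies of $\mathrm{OR}_m$ exactly takes at least $nm/2$
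queries \cite{BBCMW01}, while $A=\sqrt m$. Finally, no single price exists for
general decoherent noise. An oracle which fails at random can destroy Grover's
speedup \cite{RS08}, although binary search remains logarithmic.

Section \ref{sec:alg} gives the algorithm and proves Theorem
\ref{thm:main}(a). Section \ref{sec:lower} proves part (b). Section
\ref{sec:search} computes $A$ for faulty subroutines, derives Theorems
\ref{thm:sum} and \ref{thm:search}, and treats the noisy oracle of \cite{BH07}.

\section{Simulation Algorithm}\label{sec:alg}

\subsection{Problem Settings}

Consider a set of inputs $\omega$, each with a unitary $O_\omega$. A \emph{call}
applies
\[
\Oh_\omega=(O_\omega\oplus O_\omega^*\oplus1)\otimes I_{\mathcal K},
\]
where $\mathcal K$ is a workspace. We refer to the three summands as the
forward, backward and idle parts. For $n$ copies of a noisy bit, the input is
$\mathbf y=(y_1,\ldots,y_n)$ and $O_{\mathbf y}=\bigoplus_iO_{y_i}$. The
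standard query model is the case of the \emph{perfect bit}, for which
$D_b=\{b\}$ and $O_b=(-1)^b$.

An algorithm alternates calls with isometries which do not depend on the input.
We allow arbitrary Hilbert spaces as workspaces. This adds no power, since the
states reachable in finitely many calls span a finite dimensional space.

We will use that the block matrices
\begin{equation}\label{eq:same}
[B_{yz}(O_y-O_z)],\quad[B_{yz}(O_y^*-O_z^*)],\quad[B_{yz}(I-O_y^*O_z)],\quad
[B_{yz}(I-O_yO_z^*)]
\end{equation}
have the same norm. They are obtained from each other by multiplying with block
diagonal unitaries.

\medskip\noindent{\bf Definitions.} As in \cite{BSS03,BY23}, we describe states
by their inner products, which are antilinear in the first argument. A
\emph{family} $\xi$ has one vector $\xi_\omega$ for each input. Its Gram matrix
is $G(\xi)_{\omega\omega'}=\ip{\xi_\omega}{\xi_{\omega'}}$. Every positive
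semidefinite matrix is a Gram matrix. If $G(\xi)=G(\xi')$, then an input
independent isometry maps $\xi$ to $\xi'$, after enlarging the target space if
necessary.

A \emph{query family} $v$ is a family in the domain of a call. Its effect is
\[
\partial v=G(v)-G(\Oh v),\qquad\text{that is,}\qquad
(\partial v)_{\omega\omega'}=\ip{v_\omega}{(I-\Oh_\omega^*\Oh_{\omega'})v_{\omega'}}.
\]
Direct sums of query families are query families, and both $G$ and $\partial$
add under direct sums. Any family can be placed in the idle part, where its
effect is zero. Let $\Sigma$ exchange the forward and backward parts, and define
the \emph{reversal} $v\rev=\Sigma\Oh v$. Since $\Oh\Sigma\Oh=\Sigma$, we have
$\|v\rev_\omega\|=\|v_\omega\|$ and $\partial v\rev=-\partial v$.

\begin{lem}\label{lem:call}
Let $v$ be a query family, and suppose that the current states have Gram matrix
$X\succeq G(v)$. Then an isometry followed by one call produces states with Gram
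matrix $X-\partial v$.
\end{lem}
\begin{proof}
Place a family $r$ with $G(r)=X-G(v)$ in the idle part. Map the current states
to $v\oplus r$ and make the call.
\end{proof}

\subsection{Algorithm}

Both directions of Theorem \ref{thm:main} rest on the next lemma. It concerns a
process in which every step has $W$ times the effect of one call on a unit
vector. The number $W$ need not be an integer and may be less than $1$. The
parameter $L$ measures how hard that unit vector is to prepare from the current
state. It affects only the lower order term.

\begin{lem}\label{lem:pipe}
Let $\psi_0,\ldots,\psi_T$ be families of unit vectors, let $G_t=G(\psi_t)$, and
let $W,L>0$. Suppose that for $1\le t\le T$ there are query families
$\phi_t,w_t$ with $\|\phi_{t,\omega}\|=1$ and $\|w_{t,\omega}\|^2\le L$ for all
$\omega$, such that
\begin{equation}\label{eq:pipe}
G_{t-1}-G_t=W\,\partial\phi_t,\qquad G_{t-1}-G(\phi_t)=\partial w_t .
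\end{equation}
Then for every $\eta>0$ there is an algorithm with
\[
\Bigl\lceil WT+\tfrac4\eta\sqrt{WT(W+1+2L)}\Bigr\rceil
\]
calls which maps $\psi_{0,\omega}$ to within distance $\eta$ of
$\psi_{T,\omega}$, for every $\omega$.
\end{lem}

Spreading a state over a clock goes back to Feynman \cite{Fey85}, and a moving
packet also underlies the search algorithm of \cite{CC26}. The use of a small
fictitious catalyst at the end of the proof is taken from \cite{BY23}.

\begin{proof}
We may assume $T\ge1$. Add dummy steps at both ends. For $t\le0$, let $G_t=G_0$
and let $\phi_t$ be $\psi_0$ placed in the idle part. For $t>T$, let $G_t=G_T$
and let $\phi_t$ be $\psi_T$ placed in the idle part. In both cases let $w_t=0$.
Now \eqref{eq:pipe} holds for every integer $t$.

Fix a width $K>0$. Let $Z$ be a random variable with the symmetric triangular
density on $[-K,0]$. This density is Lipschitz on the whole line, with constant
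$\lambda=4/K^2$. The position of the packet after $\tau$ calls is
$Z_\tau=Z+\tau/W$. Define
\[
\mu_t^\tau=\Pr[t-1<Z_\tau\le t],\qquad
j_t^\tau=\Pr[t-1/W<Z_\tau\le t],\qquad
d_t^\tau=\mu_t^{\tau+1}-\mu_t^\tau .
\]
Since $j_t^\tau$ is the mass which crosses $t$ in one call,
$d_t^\tau=j_{t-1}^\tau-j_t^\tau$. The numbers $\mu_t^\tau$ and $Wj_t^\tau$ are
averages of the density of $Z_\tau$ over intervals which end at $t$ and have
lengths $1$ and $1/W$. The Lipschitz bound therefore gives
\begin{equation}\label{eq:slow}
Wj_t^\tau\le\mu_t^\tau+\lambda(1+1/W),\qquad|d_t^\tau|\le\lambda/W .
\end{equation}

We want the algorithm to follow the Gram matrices
$Y_\tau=\sum_t\mu_t^\tau G(\phi_t)$. Clearly $Y_0=G_0$, and $Y_N=G_T$ for
$N=\lceil W(T+K)\rceil$. By \eqref{eq:pipe} and summation by parts,
\begin{align*}
Y_\tau-Y_{\tau+1}
&=\sum_t(j_t^\tau-j_{t-1}^\tau)\,G_{t-1}+\sum_td_t^\tau\,\partial w_t\\
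&=\sum_tj_t^\tau(G_{t-1}-G_t)+\sum_td_t^\tau\,\partial w_t
=\sum_{t=1}^T\bigl(Wj_t^\tau\,\partial\phi_t+d_t^\tau\,\partial w_t\bigr).
\end{align*}
Hence $Y_\tau-Y_{\tau+1}=\partial q_\tau$ for the query family
\[
q_\tau=\bigoplus_{t=1}^T\Bigl(\sqrt{Wj_t^\tau}\;\phi_t\ \oplus\
\sqrt{|d_t^\tau|}\;\tilde w_t\Bigr),
\]
where $\tilde w_t=w_t$ if $d_t^\tau\ge0$, and $\tilde w_t=w_t\rev$ otherwise. By
\eqref{eq:slow},
\[
G(q_\tau)\preceq Y_\tau+E,\qquad\text{where}\quad
E=\frac\lambda W\sum_{t=1}^T\bigl((W+1)G(\phi_t)+G(w_t)+G(w_t\rev)\bigr).
\]
The matrix $E$ is positive semidefinite and does not depend on $\tau$. Choose a
family $e$ with $G(e)=E$. The algorithm is the following.

\medskip\noindent\fbox{\begin{minipage}{0.96\linewidth}
\begin{enumerate}
\item Start from $\psi_0\oplus0$, but choose all isometries as if the initial
states were $\psi_0\oplus e$.
\item For $\tau=0,\ldots,N-1$, apply Lemma \ref{lem:call} with $v=q_\tau$. This
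takes the Gram matrix $Y_\tau+E$ to $Y_{\tau+1}+E$.
\item Map the resulting states, which have Gram matrix $G_T+E$, to
$\psi_T\oplus e$.
\end{enumerate}
\end{minipage}}\medskip

On each input the algorithm is an isometry which maps
$\psi_{0,\omega}\oplus e_\omega$ exactly to $\psi_{T,\omega}\oplus e_\omega$. It
therefore maps $\psi_{0,\omega}\oplus0$ to within $2\|e_\omega\|$ of
$\psi_{T,\omega}\oplus0$. Finally,
\[
\|e_\omega\|^2=E_{\omega\omega}\le\frac{4T(W+1+2L)}{WK^2},
\]
so the choice $WK=\frac4\eta\sqrt{WT(W+1+2L)}$ gives $2\|e_\omega\|\le\eta$.
\end{proof}

\subsection{Improving the Catalyst}\label{sec:smooth}

In this subsection the inputs are the elements $y\in D$ of one noisy bit, and
$A=A(\G)<\infty$. Put $\sigma_y=(-1)^b$ for $y\in D_b$. A perfect query changes
inner products by a multiple of $1-\sigma_y\sigma_z$, so we look for a query
family with this effect. We start from the known dual form of the adversary
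bound, which is reviewed in the appendix.

\begin{lem}[\cite{Bel15}]\label{lem:dual}
There is a query family $v$ with $\|v_y\|^2\le A$ for all $y$, and
$(\partial v)_{yz}=2$ for all $y\in D_0$, $z\in D_1$.
\end{lem}

The other entries are easy to fix. Let
$\sym(v)_y=(v_y\oplus\sigma_yv_y\rev)/\sqrt2$. This operation preserves norms,
and $(\partial\sym(v))_{yz}=\frac12(1-\sigma_y\sigma_z)(\partial v)_{yz}$. Since
$\partial v$ is Hermitian, $\sym(v)$ has effect $1-\sigma_y\sigma_z$ for all
$y,z\in D$.

Two difficulties remain. The vectors may have different norms, so that different
inputs would move at different speeds. They may also be far harder to prepare
than the bit is to compute. The next lemma removes both difficulties, with
bounds which depend on $\G$ only through $A$.

\begin{lem}\label{lem:smooth}
For every $0<\epsilon\le1/10$ there are a number $W$ with
$A\le W\le(1+O(\epsilon))A$ and query families $\phi,w$ such that, for all
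$y,z\in D$,
\begin{gather*}
\|\phi_y\|=1,\qquad\|w_y\|^2=O(A\epsilon^{-3/2}),\\
W(\partial\phi)_{yz}=1-\sigma_y\sigma_z,\qquad
1-\ip{\phi_y}{\phi_z}=(\partial w)_{yz}.
\end{gather*}
The implied constants are absolute.
\end{lem}

The proof uses the relative $\gamma_2$ norm of \cite{Bel15} as a Lipschitz
constant. Let $F=(F_y)$ be a family of operators between fixed Hilbert spaces;
vectors and scalars are special cases. Write $\|F\|_\infty=\sup_y\|F_y\|$. The
\emph{cost} of an array $(X_{yz})$ is the infimum of
$\|P\|_\infty\|R\|_\infty$ over all factorizations
\[
X_{yz}=P_y(\Oh_y-\Oh_z)R_z\qquad(y,z\in D),
\]
with any workspace. Let $\Lip(F)$ be the cost of $(F_y-F_z)$. We need four
rules.

\begin{enumerate}
\item Cost is subadditive, also for convergent series. To see this, rescale each
factorization so that $\|P\|_\infty=\|R\|_\infty$ and take direct sums. Hence
$\Lip$ is subadditive under sums and direct sums.
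\item $\Lip(FH)\le\Lip(F)\|H\|_\infty+\|F\|_\infty\Lip(H)$, because
$F_yH_y-F_zH_z=(F_y-F_z)H_z+F_y(H_y-H_z)$. The same bound holds for
$F\otimes H$.
\item $\Lip(F^*)=\Lip(F)$. Take the adjoint of the factorization of $F_z-F_y$,
and use $\Oh_y^*-\Oh_z^*=-\Oh_y^*(\Oh_y-\Oh_z)\Oh_z^*$.
\item $\Lip(\Oh)\le1$. Also $\partial v$ has cost at most $\|v\|_\infty^2$,
because $(\partial v)_{yz}=\ip{\Oh_yv_y}{(\Oh_y-\Oh_z)v_z}$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
By Lemma \ref{lem:dual} and symmetrization, there is a query family $v$ with
$\|v\|_\infty^2\le A$ and $(\partial v)_{yz}=1-\sigma_y\sigma_z$. As
$\sigma_y-\sigma_z=\sigma_y(\partial v)_{yz}$, we have $\Lip(\sigma)\le A$.

\medskip\noindent\emph{Step 1: damping.} The families $1\oplus\Oh v$ and
$\sigma\oplus v$ have the same Gram matrix. After enlarging the workspace, there
is therefore a unitary $U$ on $\C\oplus\mathcal H$, where $\mathcal H$ is the
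domain of a call, such that
\begin{equation}\label{eq:trans}
U(1\oplus\Oh_yv_y)=\sigma_y\oplus v_y .
\end{equation}
This is a transducer in the sense of \cite{BJY24}. Let $U_{21}\in\mathcal H$ and
$U_{22}:\mathcal H\to\mathcal H$ be its lower blocks. Put $\kappa=\epsilon/A$
and $k=2\kappa+\kappa^2\le3\kappa$, and define
\[
u_y=(1+\kappa-U_{22}\Oh_y)^{-1}U_{21}.
\]
The inverse exists and has norm at most $1/\kappa$. For some scalars $s_y$ we
have
\begin{equation}\label{eq:damp}
U(1\oplus\Oh_yu_y)=s_y\oplus(1+\kappa)u_y .
\end{equation}
Put $h_y=1-\sigma_ys_y$. Taking inner products of \eqref{eq:trans} with
\eqref{eq:damp} at the same $y$, and of \eqref{eq:damp} at $y$ and at $z$, gives
\begin{equation}\label{eq:ids}
h_y=\kappa\ip{v_y}{u_y},\qquad
(\partial u)_{yz}=1-\overline{s_y}s_z-k\ip{u_y}{u_z}.
\end{equation}
The diagonal of $\partial u$ vanishes. Hence
\[
k\|u_y\|^2=1-|1-h_y|^2\le2\re h_y\le2\kappa\|v_y\|\,\|u_y\| .
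\]
It follows that $\|u_y\|^2\le A$, $|h_y|\le\epsilon$ and
$1-\epsilon\le|s_y|\le1$.

The definition of $u$ and the second identity in \eqref{eq:ids} give
\begin{align*}
u_y-u_z&=(1+\kappa-U_{22}\Oh_y)^{-1}U_{22}\,(\Oh_y-\Oh_z)\,u_z,\\
\overline{s_y}(s_y-s_z)&=(\partial u)_{yz}-k\ip{u_y}{u_y-u_z}.
\end{align*}
Therefore
\[
\Lip(u)\le\frac{\sqrt A}\kappa=\frac{A^{3/2}}\epsilon,\qquad
\Lip(s)\le\frac{A+3A}{1-\epsilon}\le5A,\qquad\Lip(h)\le6A .
\]

\medskip\noindent\emph{Step 2: restoring the exact effect.} Define
\[
a_y=\frac1{\sqrt2}
\begin{cases}
\bigl(h_y/\sqrt\epsilon,\ \sqrt\epsilon\,(1-h_y),\ \sqrt k\,u_y\bigr),&y\in D_0,\\
\bigl(\sqrt\epsilon,\ h_y/\sqrt\epsilon,\ \sqrt k\,u_y\bigr),&y\in D_1 .
\end{cases}
\]
For $y\in D_0$ and $z\in D_1$, equation \eqref{eq:ids} becomes
\[
(\partial u)_{yz}=2-\overline{h_y}-(1-\overline{h_y})h_z-k\ip{u_y}{u_z}
=2\bigl(1-\ip{a_y}{a_z}\bigr).
\]
Each of the two formulas for $a$ defines a family on all of $D$, with squared
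norms at most $3\epsilon$ and with Lipschitz constant $O(A/\sqrt\epsilon)$. They
are combined with the weights $(1\pm\sigma)/2$. So
$\|a\|_\infty^2\le3\epsilon$ and $\Lip(a)=O(A/\sqrt\epsilon)$.

Let $\Xi_y=\bigoplus_{m\ge0}a_y^{\otimes m}$. Then
$\ip{\Xi_y}{\Xi_z}=1/(1-\ip{a_y}{a_z})$, and
\[
\Lip(\Xi)\le\sum_{m\ge1}m(3\epsilon)^{(m-1)/2}\Lip(a)=O(A/\sqrt\epsilon).
\]
The query family $u\otimes\Xi$ has effect exactly $2$ on $D_0\times D_1$. Hence
$v'=\sym(u\otimes\Xi)$ satisfies
\[
(\partial v')_{yz}=1-\sigma_y\sigma_z,\qquad
\|v'\|_\infty^2\le\frac A{1-3\epsilon},\qquad
\Lip(v')=O(A^{3/2}/\epsilon).
\]

\medskip\noindent\emph{Step 3: equalizing the norms.} Put
$W=A/((1-3\epsilon)(1-\epsilon))$ and $r_y=\|v'_y\|^2/W$. Then
$0\le r_y\le1-\epsilon$ and $\Lip(r)=O(A/\epsilon)$. Expand
$\sqrt{1-r}=1-\sum_{m\ge1}c_mr^m$, where all $c_m$ are positive. This gives
\[
\Lip(\sqrt{1-r})\le\sum_{m\ge1}mc_m(1-\epsilon)^{m-1}\Lip(r)
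=\frac{\Lip(r)}{2\sqrt\epsilon}.
\]
Let $\phi_y=(v'_y/\sqrt W)\oplus\sqrt{1-r_y}$, with the second summand in the
idle part. These are unit vectors, $W\partial\phi=\partial v'$, and
$\Lip(\phi)=O(A\epsilon^{-3/2})$.

\medskip\noindent\emph{Step 4: preparation.} Write
$\phi_y-\phi_z=P_y(\Oh_y-\Oh_z)R_z$, where $\|P\|_\infty^2$ and
$\|R\|_\infty^2$ are both $O(A\epsilon^{-3/2})$. With
$\alpha_y=\Oh_y^*P_y^*\phi_y$ and $\beta_z=R_z$,
\[
1-\ip{\phi_y}{\phi_z}=\ip{\phi_y}{\phi_y-\phi_z}
=\ip{\alpha_y}{(I-\Oh_y^*\Oh_z)\beta_z}.
\]
The left side is a Hermitian matrix, so the identity also holds with $\alpha$
and $\beta$ exchanged. The average of the two forms is
$\frac14(\partial(\alpha+\beta)-\partial(\alpha-\beta))$. We may thus take
$w=\frac12\bigl((\alpha+\beta)\oplus(\alpha-\beta)\rev\bigr)$, for which
$\|w_y\|^2=\frac12(\|\alpha_y\|^2+\|\beta_y\|^2)$.
\end{proof}

\subsection{Simulating Perfect Queries}

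\begin{thm}\label{thm:forward}
Let $A=A(\G)<\infty$ and $0<\eta\le1$. Every standard algorithm with
$T\ge\eta^{-2}$ queries can be simulated with $AT(1+O((\eta^2T)^{-2/7}))$ calls
to $\G$. For every $x$ and every $\mathbf y\in\prod_iD_{x_i}$, the final state
of the simulation is within distance $\eta$ of the original final state on $x$.
\end{thm}

\begin{proof}
Let $\psi_{t,x}$ be the state of the given algorithm after $t$ queries and the
isometry which follows them. Regard it as a family indexed by $\mathbf y$, and
let $G_t$ be its Gram matrix. Fix $t$ and write
$\psi_{t-1,x}=\bigoplus_{i=0}^n\psi_x^i$. Here $\psi_x^0$ is the idle part, and
$\psi_x^i$ is the part which queries bit $i$. If $\mathbf y$ implements $x$ and
$\mathbf z$ implements $x'$, then
\[
(G_{t-1}-G_t)_{\mathbf{yz}}
=\sum_{i=1}^n(1-\sigma_{y_i}\sigma_{z_i})\ip{\psi_x^i}{\psi_{x'}^i}.
\]
Take $W,\phi,w$ from Lemma \ref{lem:smooth}, and set
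\[
\phi_{t,\mathbf y}=\psi_x^0\oplus\bigoplus_{i=1}^n\phi_{y_i}\otimes\psi_x^i,
\qquad
w_{t,\mathbf y}=\bigoplus_{i=1}^nw_{y_i}\otimes\psi_x^i ,
\]
where the $i$th summand is sent to the $i$th copy of $\G$ and $\psi_x^0$ is
idle. The two identities of Lemma \ref{lem:smooth}, applied to each summand,
give \eqref{eq:pipe} with $L=O(A\epsilon^{-3/2})$. Since $A\ge1$, Lemma
\ref{lem:pipe} uses at most
\[
AT\Bigl(1+O(\epsilon)+O\bigl(\epsilon^{-3/4}(\eta^2T)^{-1/2}\bigr)\Bigr)+1
\]
calls. Choose $\epsilon=\frac1{10}(\eta^2T)^{-2/7}$.
\end{proof}

Unit vectors at distance $\eta$ give outcome distributions within total
variation distance $\eta$. This proves Theorem \ref{thm:main}(a).

\medskip\noindent{\bf Implementation Notes.} Only calls are counted here. The
isometries are specified through Gram matrices, and we claim no bound on their
gate complexity. We also do not claim that the exponent $2/7$ is optimal.

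\section{Quantum Lower Bounds}\label{sec:lower}

The adversary method by itself cannot prove Theorem \ref{thm:main}(b), because
its constant need not be tight for $f$. We instead turn any algorithm which uses
$\G$ into a standard algorithm with about $A$ times fewer queries. The standard
algorithm holds a superposition of implementations of each bit, as in the
adversary method. It stores this superposition so that, initially, it does not
depend on the value of the bit.

\begin{thm}\label{thm:reverse}
Consider an algorithm which makes $N$ calls to $n$ copies of $\G$. Let
$A=A(\G)<\infty$, $S=N/A$ and $\eta>0$. There are finitely supported
distributions $\nu_b$ on $D_b$, and a standard algorithm with at most
\[
S+8\sqrt S/\eta+1
\]
queries, with the following property. For every $x\in\{0,1\}^n$, its output is
within trace distance $\eta$ of the output of the given algorithm, averaged over
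$\mathbf y\sim\nu_{x_1}\times\cdots\times\nu_{x_n}$.
\end{thm}

\begin{proof}
Choose a matrix $B$ with $\|B\|=1$ whose ratio $A'$ in \eqref{eq:adv} is at
least $1$ and close to $A$. Let $F_0\subseteq D_0$ and $F_1\subseteq D_1$ index
its rows and columns. Put $\M'=\M\oplus\M$ and
$\Delta_{yz}=(I-O_y^*O_z)\oplus(I-O_yO_z^*)$. By \eqref{eq:same},
$\|[B_{yz}\Delta_{yz}]\|=2/A'$.

Every contraction $C$ can be written as $J_0^*J_1$, where $J_0,J_1$ are
isometries into a common space. Indeed, take $J_0\xi=\xi\oplus0$ and
$J_1\xi=C\xi\oplus\sqrt{I-C^*C}\,\xi$. Applying this twice gives isometries
$J_b$ on $\C^{F_b}$ and $K_b$ on $\C^{F_b}\otimes\M'$ with
\begin{equation}\label{eq:dil}
J_0^*J_1=B,\qquad K_0^*K_1=\frac{A'}2\,[B_{yz}\Delta_{yz}].
\end{equation}
Let $u_0,u_1$ be unit vectors with $Bu_1=u_0$, and let $\nu_b(y)=|u_b(y)|^2$.
Since $\ip{J_0u_0}{J_1u_1}=1$, we have $J_0u_0=J_1u_1$.

Let $\psi_{t,\mathbf y}$ be the state of the given algorithm after $t$ calls and
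the isometry which follows them. For $x\in\{0,1\}^n$ define the unit vectors
\[
\chi_{t,x}=\sum_{\mathbf y\in\prod_jF_{x_j}}
\Bigl(\prod_ju_{x_j}(y_j)\Bigr)\ket{\mathbf y}\otimes\psi_{t,\mathbf y},
\qquad
\Psi_{t,x}=(J_{x_1}\otimes\cdots\otimes J_{x_n}\otimes I)\chi_{t,x}.
\]
The vector $\Psi_{0,x}$ does not depend on $x$, so it can be prepared without
queries. Discarding the first $n$ registers of $\Psi_{N,x}$ gives exactly the
required average output. It remains to apply Lemma \ref{lem:pipe} to
$\Psi_0,\ldots,\Psi_N$, with the standard oracle of $x$. Let $G_t=G(\Psi_t)$.

Fix $t$. Split $\psi_{t-1,\mathbf y}=\bigoplus_{i=0}^n\psi_{\mathbf y}^i$ into
its idle part and the parts $\psi^i_{\mathbf y}\in\M'\otimes\mathcal K$ which
call copy $i$. Split $\chi_{t-1,x}=\bigoplus_i\chi_x^i$ and
$\Psi_{t-1,x}=\bigoplus_i\Psi_x^i$ in the same way. For $i\ge1$, obtain
$\Phi_x^i$ from $\chi_x^i$ by applying $J_{x_j}$ to register $j$ for every
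$j\ne i$, and applying $K_{x_i}$ jointly to register $i$ and $\M'$. Put
$\Phi_x^0=\Psi_x^0$. Then $\Phi_x=\bigoplus_i\Phi_x^i$ is a unit vector. Regard
both $\Phi$ and $\Psi=\Psi_{t-1}$ as query families for the standard oracle, in
which summand $i\ge1$ queries $x_i$ and summand $0$ is idle. Thus
\[
(\partial\Phi)_{xx'}=2\sum_{i:\,x_i\ne x'_i}\ip{\Phi_x^i}{\Phi_{x'}^i},
\]
and likewise for $\Psi$.

The $t$th call decreases $\ip{\psi_{t-1,\mathbf y}}{\psi_{t-1,\mathbf z}}$ by
$\sum_{i\ge1}\ip{\psi^i_{\mathbf y}}{\Delta_{y_iz_i}\psi^i_{\mathbf z}}$.
Therefore
\[
(G_{t-1}-G_t)_{xx'}=\sum_{i=1}^n\sum_{\mathbf y,\mathbf z}
\Bigl(\prod_j\overline{u_{x_j}(y_j)}\,(J_{x_j}^*J_{x'_j})_{y_jz_j}\,
u_{x'_j}(z_j)\Bigr)
\ip{\psi^i_{\mathbf y}}{\Delta_{y_iz_i}\psi^i_{\mathbf z}}.
\]
If $x_i=x_i'$, then $J_{x_i}^*J_{x_i'}=I$ forces $y_i=z_i$. Since
$\Delta_{yy}=0$, the $i$th term vanishes. If $x_i\ne x_i'$, then by
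\eqref{eq:dil} or its adjoint the $i$th term is
$\frac2{A'}\ip{\Phi_x^i}{\Phi_{x'}^i}$. Hence
\[
G_{t-1}-G_t=\frac1{A'}\,\partial\Phi .
\]
Moreover, $\ip{\Phi_x^i}{\Phi_{x'}^i}=\ip{\Psi_x^i}{\Psi_{x'}^i}$ when $i=0$,
and also when $x_i=x_i'$, because $J_b$ and $K_b$ are isometries. Hence
\[
G_{t-1}-G(\Phi)=\tfrac12(\partial\Psi-\partial\Phi)=\partial w
\qquad\text{for}\quad w=(\Psi\oplus\Phi\rev)/\sqrt2 .
\]
So \eqref{eq:pipe} holds with $W=1/A'\le1$ and $L=1$. Lemma \ref{lem:pipe} uses
at most $\lceil N/A'+8\sqrt{N/A'}/\eta\rceil$ queries. When $A'$ is close enough
to $A$, this is at most $S+8\sqrt S/\eta+1$.
\end{proof}

To deduce Theorem \ref{thm:main}(b), let $S=Q_\delta^\G(f)/A$ and
$T=Q_{\delta+\eta}(f)\ge1$. An algorithm which has error at most $\delta$ for
every implementation also has error at most $\delta$ on average. So
$T\le S+8\sqrt S/\eta+1$. Either $S\ge T$, or
$S\ge T-8\sqrt T/\eta-1\ge T-9\sqrt T/\eta$. This completes the proof of Theorem
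\ref{thm:main}.

\section{Quantum Search With a Faulty Oracle}\label{sec:search}

\subsection{The Price of a Faulty Subroutine}

We allow different error probabilities for the two answers. A subroutine is a
unitary $O_y$ on $\C^2\otimes\C^d$, for a fixed $d\ge1$. Let
$\xi_y=O_y\ket{0}$, let $\Pi$ project on the value $1$ of the first qubit, and
let $q_y=\|\Pi\xi_y\|^2$. For $0\le a<b\le1$, let $D_0$ consist of all
subroutines with $q_y\le a$, and $D_1$ of all those with $q_y\ge b$.

\begin{lem}\label{lem:faulty}
This noisy bit has $A=2/\bigl(\sqrt{b(1-a)}-\sqrt{a(1-b)}\bigr)$. In particular
$A=2/(2p-1)$ when $a=1-p$ and $b=p$.
\end{lem}

\begin{proof}
Write $a=\sin^2\alpha$ and $b=\sin^2\beta$ with $0\le\alpha<\beta\le\pi/2$, and
put $\theta=\beta-\alpha$. The claim is that $A=2/\sin\theta$.

For the lower bound, let $R_\alpha$ rotate the first qubit by the angle
$\alpha$. Use the subroutines $\pm R_\alpha$ as rows and $\pm R_\beta$ as
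columns. Let $B$ have eigenvalue $1$ on $(1,1)$ and eigenvalue $\cos\theta$ on
$(1,-1)$. With $Z=\mathrm{diag}(1,-1)$,
\[
[B_{yz}(O_y-O_z)]=ZB\otimes R_\alpha-BZ\otimes R_\beta .
\]
In the eigenbasis of $B$ this matrix has zero diagonal blocks. Its other two
blocks are $R_\alpha-\cos\theta\,R_\beta$ and $\cos\theta\,R_\alpha-R_\beta$.
Both have norm $|1-e^{i\theta}\cos\theta|=\sin\theta$. Thus $A\ge2/\sin\theta$.

For the upper bound, let $M=\Pi-\mu I$ for a real number $\mu$, and let
$m=(a+b)/2$. Let $k_y\in L^2(0,\infty)$ be the function
$t\mapsto e^{-t|q_y-m|}$. For $y\in D_0$ and $z\in D_1$ we have
$\ip{k_y}{k_z}=1/(q_z-q_y)$, and so
\begin{equation}\label{eq:one}
1=\ip{k_y}{k_z}\Bigl(\ip{M\xi_y}{(O_z-O_y)\ket0}
+\ip{\ket0}{(O_z^*-O_y^*)M\xi_z}\Bigr).
\end{equation}
Here $\|k_y\|^2=1/(2|q_y-m|)\le1/(b-a)$. Also $\|M\xi_y\|=\ell(q_y)$, where
$\ell(q)^2=(q-\mu)^2+q(1-q)$. This is an affine function of $q$, nonnegative at
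$m$. Hence $\ell(q)^2/|q-m|$ is largest on $[0,a]$ at $q=a$, and on $[b,1]$ at
$q=b$. It follows that
\[
\|k_y\|\,\|M\xi_y\|\le\frac{\ell(a)}{\sqrt{b-a}}\quad(y\in D_0),\qquad
\|k_z\|\,\|M\xi_z\|\le\frac{\ell(b)}{\sqrt{b-a}}\quad(z\in D_1).
\]
Multiply \eqref{eq:one} by $B_{yz}$. This expresses $B$ as a sum of two terms.
Each is a matrix from \eqref{eq:same}, tensored with the identity and multiplied
on both sides by block diagonal operators. The bounds above give
\[
\|B\|\le\frac{\ell(a)+\ell(b)}{b-a}\,\bigl\|[B_{yz}(O_y-O_z)]\bigr\| .
\]
Now $\ell(a)$ and $\ell(b)$ are the distances from $(\mu,0)$ to the points
$(a,\sqrt{a(1-a)})$ and $(b,-\sqrt{b(1-b)})$. Choose $(\mu,0)$ on the segment
between them. This segment is a chord of a circle of diameter $1$, and has
length $\sin(\alpha+\beta)$. As $b-a=\sin(\alpha+\beta)\sin\theta$, we get
$A\le2/\sin\theta$.
\end{proof}

\subsection{Search and Direct Sums}

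The change in the error probability disappears when the leading constant of $f$
depends continuously on the error.

\begin{lem}\label{lem:cont}
Suppose that $t_n\to\infty$ and $Q_\delta(f_n)/t_n\to\rho(\delta)$ for all
$\delta$ near $\delta_0>0$, where $\rho$ is positive and continuous at
$\delta_0$. Then for every sequence of noisy bits $\G_n$ with finite adversary
bounds,
\[
Q_{\delta_0}^{\G_n}(f_n)=(1+o(1))\,\rho(\delta_0)\,t_n\,A(\G_n).
\]
\end{lem}
\begin{proof}
For small fixed $\eta$, Theorem \ref{thm:main} places all limit points of
$Q_{\delta_0}^{\G_n}(f_n)/(t_nA(\G_n))$ between $\rho(\delta_0+\eta)$ and
$\rho(\delta_0-\eta)$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
For the phase oracle, the $j$th diagonal entry of $I-O_y^*O_z$ is $2$ if
$y_j\ne z_j$ and $0$ otherwise. By \eqref{eq:same}, formula \eqref{eq:adv} is
then the definition of $\Adv^\pm(g)$ in \cite{HLS07}. Learning all $n$ bits with
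fixed error $0<\delta<1$ has complexity $n/2+O_\delta(\sqrt n)$. The upper bound
is from \cite{vD98}. The lower bound holds because $T$ queries succeed with
probability at most $2^{-n}\sum_{j\le T}\binom nj$ \cite{FGGS99}. Parity has
complexity $\lceil n/2\rceil$ for every $\delta<1/2$ \cite{BBCMW01}. Apply Lemma
\ref{lem:cont}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:search}]
Lemma \ref{lem:faulty} gives the value of $A$. For the upper bound in (a), apply
Theorem \ref{thm:main}(a) to the exact algorithm of \cite{CC26}, with
$\eta=\delta$. For the lower bound, apply Theorem \ref{thm:main}(b) with
$\eta=\delta$, and use \eqref{eq:hns} with error $2\delta$. The assumptions on
$\delta$ make all the corrections $o(1)$. For (b), the optimality of Grover's
algorithm \cite{Zal99} says that the noiseless complexity is
$(\frac12\arcsin\sqrt{1-\delta}+o(1))\sqrt n$. Apply Lemma \ref{lem:cont}.
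\end{proof}

\subsection{Other Oracles}

A fractional query with angle $0<\theta\le\pi$ is the noisy bit
$O_b=e^{i\theta b}$. Here \eqref{eq:adv} gives $A=1/\sin(\theta/2)$. In the
sense of Theorem \ref{thm:main}, such a call is therefore worth exactly
$\sin(\theta/2)$ standard queries. For small $\theta$, one standard query costs
a total angle of about $2$, whereas the obvious simulation uses $\pi$.

Finally, \cite{BH07} states a lower bound of $\Omega(\log(n)/I(p))$ for a noisy
quantum oracle. Since $I(p)=\Theta((2p-1)^2)$, Theorem \ref{thm:search} shows
that this bound does not extend to invertible subroutines. It has the right
order when the oracle returns its answer in a fresh qubit and cannot be
inverted. In that model we obtain the constant as well.

\begin{thm}
Let $p>1/2$. Suppose that a (controlled) call maps $\ket i$ to
$\ket i\otimes\varphi_{x_i}$, where
$\varphi_b=\sqrt p\,\ket b+\sqrt{1-p}\,\ket{1-b}$, and that no inverse is
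available. Then both parts of Theorem \ref{thm:main} hold with
$A=2/\bigl(1-2\sqrt{p(1-p)}\bigr)$.
\end{thm}
\begin{proof}
We have $\varphi_b=\sqrt{1-1/A}\,\ket++(-1)^b\sqrt{1/A}\,\ket-$. Append
$\varphi_0$ on the idle part, and measure the new qubit in the basis $\ket\pm$.
With probability $1/A$ this performs a perfect query. Otherwise it does nothing,
and the outcome tells us which case occurred. By Chebyshev's inequality,
$\lceil A(T+\sqrt{T/\eta})\rceil$ calls yield $T$ perfect queries except with
probability $\eta$. This gives (a).

The proof of Theorem \ref{thm:reverse} uses calls only through their effect on
inner products. It applies here with $F_b=\{b\}$, $B=(1)$, $\M'=\C$,
$\Delta_{00}=\Delta_{11}=0$ and
$\Delta_{01}=\Delta_{10}=1-\ip{\varphi_0}{\varphi_1}=2/A$. This gives (b).
\end{proof}

\appendix

\section{A Review of the Dual Adversary Bound}

Lemma \ref{lem:dual} is the duality for the relative $\gamma_2$ norm in
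\cite{Bel15}. We include the argument to fix the normalization and to cover
infinite $D$. Put $\Delta_{yz}=I-O_y^*O_z$, and look for
$v_y=\sum_m\ket m\otimes v_{y,m}$ in the forward part $\M\otimes\mathcal K$. The
conditions $\|v_y\|^2\le A$ and $\ip{v_y}{\Delta_{yz}v_z}=2$ are linear in the
Gram matrix of the vectors $v_{y,m}$.

Suppose first that $D$ is finite. The arrays $(\ip{v_y}{\Delta_{yz}v_z})$ on
$D_0\times D_1$, subject to $\|v_y\|^2\le A$, form a compact convex set. If the
constant array $2$ is not in this set, there is a matrix $M$ with
\[
2\re\sum_{y,z}M_{yz}>\max_v\re\sum_{y,z}M_{yz}\ip{v_y}{\Delta_{yz}v_z}.
\]
The right side is a strictly feasible semidefinite program. By duality it equals
the infimum of $A\sum_{y\in D}\mu_y$ over positive numbers $\mu_y$ such that
\[
\bigoplus_{y\in D}\mu_yI\succeq\frac12
\begin{pmatrix}0&[M_{yz}\Delta_{yz}]\\ {[M_{yz}\Delta_{yz}]^*}&0\end{pmatrix}.
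\]
For such numbers, the matrix $B_{yz}=M_{yz}/(2\sqrt{\mu_y\mu_z})$ satisfies
$\|[B_{yz}\Delta_{yz}]\|\le1$. So $\|B\|\le A/2$, by \eqref{eq:adv} and
\eqref{eq:same}. Consequently
\[
2\re\sum_{y,z}M_{yz}\le4\|B\|
\Bigl(\sum_{y\in D_0}\mu_y\Bigr)^{1/2}\Bigl(\sum_{z\in D_1}\mu_z\Bigr)^{1/2}
\le A\sum_{y\in D}\mu_y ,
\]
which is a contradiction.

For infinite $D$, every finite subset has a solution whose Gram entries are
bounded by $A$. Positive semidefiniteness and the conditions above are closed
conditions, each involving finitely many entries. Tychonoff's theorem gives a
positive semidefinite matrix which satisfies all of them, and it is the Gram
matrix of the required vectors.

\begin{thebibliography}{CGMSY09}
\small

\bibitem[ACLT10]{ACLT10} A. Ambainis, A. M. Childs, F. Le Gall, S. Tani, ``The
quantum query complexity of certification,'' {\it Quantum Information and
Computation} 10, 2010.

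\bibitem[BBCMW01]{BBCMW01} R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf,
``Quantum lower bounds by polynomials,'' {\it Journal of the ACM} 48, 2001.

\bibitem[BE26]{BE26} S. Ben-David, M. H. Ebtehaj, ``Distributional quantum query
complexity,'' arXiv:2610.06835, 2026.

\bibitem[Bel15]{Bel15} A. Belovs, ``Variations on quantum adversary,''
arXiv:1504.06943, 2015.

\bibitem[BH07]{BH07} M. Ben-Or, A. Hassidim, ``The Bayesian learner is optimal
for noisy binary search (and pretty good for quantum as well),''
arXiv:quant-ph/0703231, 2007; {\it FOCS'08}.

\bibitem[BJ25]{BJ25} A. Belovs, S. Jeffery, ``Space-efficient quantum error
reduction without log factors,'' arXiv:2502.09249, 2025.

\bibitem[BJY24]{BJY24} A. Belovs, S. Jeffery, D. Yolcu, ``Taming quantum time
complexity,'' {\it Quantum} 8, 2024.

\bibitem[BL20]{BL20} A. Belovs, T. Lee, ``The quantum query complexity of
composition with a relation,'' arXiv:2004.06439, 2020.

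\bibitem[BNRW07]{BNRW07} H. Buhrman, I. Newman, H. R\"ohrig, R. de Wolf,
``Robust polynomials and quantum algorithms,'' {\it Theory of Computing Systems}
40, 2007.

\bibitem[BSS03]{BSS03} H. Barnum, M. Saks, M. Szegedy, ``Quantum query
complexity and semi-definite programming,'' {\it CCC'03}, 2003.

\bibitem[BSST02]{BSST02} C. H. Bennett, P. W. Shor, J. A. Smolin, A. V.
Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse
Shannon theorem,'' {\it IEEE Transactions on Information Theory} 48, 2002.

\bibitem[BY23]{BY23} A. Belovs, D. Yolcu, ``One-way ticket to Las Vegas and the
quantum adversary,'' arXiv:2301.02003, 2023.

\bibitem[BZ74]{BZ74} M. V. Burnashev, K. Sh. Zigangirov, ``An interval
estimation problem for controlled observations,'' {\it Problems of Information
Transmission} 10, 1974.

\bibitem[CC26]{CC26} J. Carolan, A. M. Childs, ``Optimal quantum algorithms for
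ordered search,'' arXiv:2609.34293, 2026.

\bibitem[CGMSY09]{CGMSY09} R. Cleve, D. Gottesman, M. Mosca, R. D. Somma, D.
Yonge-Mallo, ``Efficient discrete-time simulations of continuous-time quantum
query algorithms,'' {\it STOC'09}, 2009.

\bibitem[Fey85]{Fey85} R. P. Feynman, ``Quantum mechanical computers,'' {\it
Optics News} 11, 1985.

\bibitem[FGGS99]{FGGS99} E. Farhi, J. Goldstone, S. Gutmann, M. Sipser, ``Bound
on the number of functions that can be distinguished with $k$ quantum queries,''
{\it Physical Review A} 60, 1999.

\bibitem[FRPU94]{FRPU94} U. Feige, P. Raghavan, D. Peleg, E. Upfal, ``Computing
with noisy information,'' {\it SIAM Journal on Computing} 23, 1994.

\bibitem[HLS07]{HLS07} P. H{\o}yer, T. Lee, R. \v{S}palek, ``Negative weights
make adversaries stronger,'' {\it STOC'07}, 2007.

\bibitem[HMW03]{HMW03} P. H{\o}yer, M. Mosca, R. de Wolf, ``Quantum search on
bounded-error inputs,'' {\it ICALP'03}, 2003.

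\bibitem[HNS02]{HNS02} P. H{\o}yer, J. Neerbek, Y. Shi, ``Quantum complexities
of ordered searching, sorting, and element distinctness,'' {\it Algorithmica}
34, 2002.

\bibitem[IRY05]{IRY05} K. Iwama, R. Raymond, S. Yamashita, ``General bounds for
quantum biased oracles,'' {\it IPSJ Journal} 46, 2005.

\bibitem[LMRSS11]{LMRSS11} T. Lee, R. Mittal, B. W. Reichardt, R. \v{S}palek, M.
Szegedy, ``Quantum query complexity of state conversion,'' {\it FOCS'11}, 2011.

\bibitem[Rei11]{Rei11} B. W. Reichardt, ``Reflections for quantum query
algorithms,'' {\it SODA'11}, 2011.

\bibitem[RS08]{RS08} O. Regev, L. Schiff, ``Impossibility of a quantum speed-up
with a faulty oracle,'' {\it ICALP'08}, 2008.

\bibitem[vD98]{vD98} W. van Dam, ``Quantum oracle interrogation: getting all
information for almost half the price,'' {\it FOCS'98}, 1998.

\bibitem[Zal99]{Zal99} C. Zalka, ``Grover's quantum searching algorithm is
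optimal,'' {\it Physical Review A} 60, 1999.

\end{thebibliography}
\end{document}
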